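# On the certification of joint MCMC convergence by the local $\hat R$ of the margins

Claude

*Autonomous unpublished manuscript*

## Abstract

The diagnostic $\hat R$ is computed one coordinate at a time, and values close to one are commonly read as evidence that the whole chain has converged. We determine when this reading is correct for the local version $\hat R_\infty$ of Moins, Arbel, Dutfoy and Girard, for a Langevin diffusion with any log-concave target on $\mathbb R^d$. Let $\hat S$ be the sum of $\hat R_\infty^2-1$ over the $d$ margins. We prove that a small $\hat S$ certifies a relaxation time of at most $C\hat S$ times the run length, and a total variation distance to the joint target of at most $\exp(-c/\hat S)$. The constants depend only on the confidence level and the number of chains. One split chain suffices, and its starting point is arbitrary. Hence a marginal threshold $1+c/d$ is safe, and we show that the order $1/d$ cannot be improved. For stationary chains, the critical order becomes $1/\sqrt d$, up to logarithmic factors.

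## 1 Introduction

Users of Markov chain Monte Carlo (MCMC) must decide from a finite output whether the algorithm has run long enough. Theoretical mixing bounds seldom settle the matter, since they involve unknown quantities such as the spectral gap and the quality of the starting point. The decision is therefore left to a diagnostic, most often the potential scale reduction factor $\hat R$ of Gelman and Rubin (1992).

### 1.1 Diagnosing and certifying convergence

In current practice, each chain is split in two and the halves are compared coordinate by coordinate (Vehtari et al., 2021). Moins et al. (2022) apply this comparison to the indicators $\mathbb I\{\theta_p\le x\}$ and take the supremum over $x$. The resulting statistic $\hat R_\infty$ is sensitive to every difference between the margins of the half-chains.

A large value reveals a problem. Users, however, rely on the converse, namely that a small value excludes one. We call a diagnostic a *certificate* if it is unlikely to be small when the chain has not converged, uniformly over a class of targets and starting points.

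### 1.2 Existing guarantees and their limitations

**L1. A small $\hat R$ is not known to imply convergence.** Vats and Knudson (2021) relate $\hat R$ to the effective sample size in the regime of the central limit theorem. Margossian et al. (2021) analyse a nested version for the Langevin diffusion with a Gaussian target. For unrestricted chains, certification is impossible (Asmussen et al., 1992; Matsui Smola, 2026) or computationally hard (Bhatnagar et al., 2011); see Brown (2026) for independence samplers. Existing certificates use other information, such as transition counts on a finite space (Hsu et al., 2019), couplings (Biswas et al., 2019) or importance weights (Hu, 2026).

**L2. Margins do not determine the joint distribution.** This motivates the multivariate $\hat R$ of Brooks and Gelman (1998). Moins et al. (2022) add a test on the copula, which requires $2^{d-1}$ computations. In high dimension they suggest monitoring the log-posterior instead, and they leave multivariate diagnosis as an open problem. Convexity gives some reason for hope: Klartag (2009) showed that the first nontrivial Neumann eigenfunction of a convex domain is correlated with some coordinate. That statement is qualitative and does not concern finite runs.

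**L3. Thresholds are calibrated on false alarms.** The thresholds of Moins et al. (2022) ensure that converged chains usually pass. They do not ensure that other chains usually fail. Nazlı and Sellentin (2026) question whether a fixed threshold such as $1.01$ keeps its meaning as the dimension grows.

We remove these three limitations for the Langevin diffusion with a log-concave target. Section 2 shows that the marginal statistics $\hat R_\infty$ alone certify convergence of the joint distribution, and finds the exact order of the threshold. To our knowledge, no such converse was known for a marginal $\hat R$. Section 3 treats stationary chains, and Section 4 concludes. The counter-examples are constructed in Appendix A, and the other proofs are in Appendix B. The letters $c,C$ denote positive universal constants, which may change from line to line.

## 2 From the margins to the joint distribution

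### 2.1 Sampler and diagnostic

Let $\pi\propto e^{-V}$ be a probability distribution, where $V:\mathbb R^d\to\mathbb R$ is convex. Neither smoothness nor strong convexity is assumed. The Langevin diffusion is

$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t .$$

Its relaxation time $t_{\rm rel}$ is the smallest constant such that $\mathrm{Var}_\pi\, g\le t_{\rm rel}\int|\nabla g|^2d\pi$ for all smooth $g$.

Run $m\ge1$ independent copies $X^{(j)}$ from points $x_1,\dots,x_m$, and record $2n$ draws from each:

$$\theta^{(i,j)}=X^{(j)}_{iT/n},\qquad i=1,\dots,2n.$$

Each half-chain thus has $n$ draws and duration $T$. Random starting points and warm-up phases are covered by conditioning on the $x_j$.

Fix a coordinate $p$. Let $F_1,\dots,F_{2m}$ be its empirical distribution functions in the half-chains, and let $\bar F$ be their average. The split version of the statistic of Moins et al. (2022) is given by

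$$\hat s_p:=\hat R_{\infty,p}^2-1=\sup_x\frac{\hat B(x)}{\hat W(x)},\qquad \hat B=\frac1{2m}\sum_i(F_i-\bar F)^2,\quad \hat W=\frac1{2m}\sum_iF_i(1-F_i),$$

with $0/0=0$. We consider the sum

$$\hat S=\sum_{p=1}^d\hat s_p .$$

It depends only on the ranks of the draws within each coordinate. It is also unchanged if the draws of a half-chain are shuffled separately in each coordinate, which erases the empirical copula.

The following distance between distribution functions is convenient:

$$h(F,G)=\max\Big\{\big\|\sqrt F-\sqrt G\big\|_\infty,\ \big\|\sqrt{1-F}-\sqrt{1-G}\big\|_\infty\Big\}.$$

Note that $h(F,G)^2\le\|F-G\|_\infty$.

**Lemma 1.** *Let $h_*=\max_{i,k}h(F_i,F_k)$. Then $h_*^2\le4m\hat s_p$. If $h_*\le1/4$, then also $\hat s_p\le16h_*^2$.*

### 2.2 Convergence certificate

Let $\delta_j$ be the total variation distance between the law of $X_T^{(j)}$ and $\pi$. It also bounds this distance for every later draw. We measure the lack of convergence of chain $j$ by

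$$\kappa_j=\min\Big\{1,\ \max\Big(\frac{t_{\rm rel}}T,\ \frac1{\log(1/\delta_j)}\Big)\Big\}.$$

The two terms of the maximum account for mixing and for stationarity, respectively.

**Theorem 1.** *For every $d$, every convex $V$, all $m,n\ge1$, $T>0$, all starting points and all $\varepsilon>0$,*

$$\mathbb P\big(m\hat S\le\varepsilon\big)\le\prod_{j=1}^m\min\Big\{1,\Big(\frac{C\varepsilon}{\kappa_j}\Big)^c\Big\}.$$

Inverting this inequality gives a confidence statement.

**Corollary 1.** *Let $\alpha\in(0,1)$ and $\hat\kappa=C\alpha^{-1/c}m\hat S$. With probability at least $1-\alpha$, the following holds. If $\hat\kappa<1$, then:*

*(i) $t_{\rm rel}\le\hat\kappa T$;*

*(ii) $\delta_j\le e^{-1/\hat\kappa}$ for every $j$;*

*(iii) for every $g\in L^2(\pi)$, the average of $g$ over $n$ consecutive stationary draws has variance at most $3\hat\kappa\,\mathrm{Var}_\pi\,g$.*

Statement (ii) concerns the full $d$-dimensional law, so no test on the copula is needed. Statement (iii) bounds the effective sample size of all functions at once, including those that were never monitored.

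The proof has three parts.

1. Since $\hat R_\infty$ weights the tails, a small $\hat S$ allows second moments to be compared between the two halves. The gradient flow structure of the diffusion then excludes a large deterministic drift.
2. A time reversal identity shows that a widely spread trajectory has noisy averages. This gives a dimension-free bound on the Fisher information of the chain.
3. If this information is bounded and $t_{\rm rel}$ is not small, then at most points there is a direction in which the chain moves like a Brownian motion. Its averages therefore cannot be reproduced accurately.

### 2.3 Threshold elicitation

If $\varepsilon\le1$ and $\hat R_{\infty,p}\le1+\varepsilon/(3md)$ for every $p$, then $m\hat S\le\varepsilon$. A common threshold at distance of order $1/d$ from one is therefore sufficient. This order is also necessary.

**Theorem 2.** *Let $d\ge321$, $m\ge1$, $T>0$ and $\alpha\in(0,1)$. For all large $n$, there are a convex $V$ and a common starting point such that*

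$$\mathbb P\Big(\max_p\hat s_p\le\frac{320}{d-1}\Big)\ge1-\alpha,$$

*although the law of every draw is at total variation distance at least $1-\alpha$ from $\pi$.*

In this example, a pulse travels from one coordinate to the next. Some coordinate is always far from equilibrium, but each one is so only during a fraction $O(1/d)$ of the run. The squared Kolmogorov distances between the halves sum to $O(1/d)$. Theorem 1 would thus be false with these distances in place of the $\hat s_p$: the tail weighting of $\hat R_\infty$ is essential.

Converged chains do eventually pass the test. Put $n_{\rm eff}=(t_{\rm rel}/T+1/n)^{-1}$.

**Proposition 1.** *Suppose that the chain is stationary and that $g$ has a continuous distribution function $F$ under $\pi$. With probability at least $1-\alpha$, its empirical distribution function $\hat F$ over a half-chain satisfies*

$$h(\hat F,F)^2\le\frac C{n_{\rm eff}}\log\frac{2+n_{\rm eff}}\alpha .$$

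By Lemma 1 and a union bound, $\hat S\le\varepsilon$ is reached once $n_{\rm eff}$ is of order $d/\varepsilon$, up to a logarithmic factor.

## 3 Stationary chains

### 3.1 A less stringent threshold

Suppose now that the chains start from independent draws of $\pi$. Only mixing is then at stake, and a weaker requirement on the margins suffices.

**Theorem 3.** *Let $\kappa=\min\{1,t_{\rm rel}/T\}$. For stationary chains and all $\varepsilon\in(0,1]$,*

$$\mathbb P\Big(m\max_p\hat s_p\le\varepsilon\Big)\le\Big(\frac{C\sqrt d\;\varepsilon\log(e/\varepsilon)}{\kappa^2}\Big)^{cm}.$$

For large $d$, a threshold at distance of order $1/(\sqrt d\log d)$ from one therefore certifies that the run is longer than the relaxation time.

### 3.2 Illustrative example

The exponent $1/2$ is already optimal for Gaussian targets, even if the log-posterior is monitored too. Let $\mathbf u=d^{-1/2}(1,\dots,1)$ and

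$$\pi=\mathcal N\big(0,\ d^{-1/2}(\mathrm{Id}-\mathbf u\mathbf u^\top)+(\log d)\,\mathbf u\mathbf u^\top\big).$$

Take $T=1$ and $n\ge\sqrt d$, so that $t_{\rm rel}/T=\log d\to\infty$.

**Proposition 2.** *For fixed $m$ and $d\to\infty$, the maximum of $\hat R_\infty^2-1$ over the $d$ coordinates and the log-posterior is $O_{\mathbb P}(\log d/\sqrt d)$.*

Thus, at any fixed threshold, the margins and the log-posterior together can miss a direction that the chains have not explored.

## 4 Discussion

For log-concave Langevin dynamics, the marginal statistics $\hat R_\infty$ contain enough information to certify joint convergence. They should be summed over the coordinates. A common threshold must approach one at rate $1/d$ for arbitrary starting points, and at rate $1/\sqrt d$, up to logarithms, for stationary chains.

The results have three restrictions. First, the constants are not optimised, so we obtain the order of the threshold and no numerical recommendation. Second, some assumption on the target is unavoidable, since chains may all miss a distant mode. Third, the sampler is the exact diffusion, observed at discrete times. The conclusions transfer, with an additive error $\eta$, to any algorithm whose recorded draws are jointly within total variation distance $\eta$ of those of the diffusion. Whether Theorem 1 holds for Hamiltonian Monte Carlo or for Gibbs sampling remains open.

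## Appendix A. Construction of false negatives

The process $X_{Tt}/\sqrt T$ is the Langevin diffusion for $V(\sqrt T\,\cdot)$. This scaling preserves the ranks, $\delta_j$ and $t_{\rm rel}/T$. We therefore take $T=1$ in both appendices.

**Proof of Theorem 2.** Put

$$\omega=\frac4{d-1},\qquad t_p=\frac{(p-1)\omega}2,\qquad \Lambda_p(t)=(\omega-|t-t_p|)_+ .$$

For large $K$, let $a_p=K^{d+1-p}$ and

$$V(x)=\sum_{p=1}^da_p|x_p|+2\sum_{p=2}^da_p\big(x_{p-1}-\tfrac\omega2a_{p-1}-x_p\big)_+ .$$

This function is convex. Start from $x_p=a_p\Lambda_p(0)$, and let $K\to\infty$ with $d,m,n$ fixed.

The processes $u_p=X^p/a_p$ satisfy

$$du_p=\big(-\operatorname{sgn}u_p+2\chi_p-2\chi_{p+1}/K\big)dt+\sqrt2\,dB^p/a_p,$$

where $\chi_p=\mathbb I\{u_{p-1}-u_p/K>\omega/2\}$ and $\chi_1=\chi_{d+1}=0$. In particular, their suprema on $[0,2]$ are bounded in probability. The tent functions satisfy $\dot\Lambda_p=-s_p+2\,\mathbb I_{(t_p-\omega,t_p)}$ almost everywhere, with $s_p$ a subgradient of $|\cdot|$ at $\Lambda_p$. Write

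$$(u_p-\Lambda_p)(t)=E_p(t)-\int_0^t(\operatorname{sgn}u_p-s_p),$$

where $E_p$ collects the other terms. The integrand has the sign of $u_p-\Lambda_p$. Considering the last zero of this difference gives $\sup|u_p-\Lambda_p|\le2\sup|E_p|$.

Now $\Lambda_{p-1}>\omega/2$ exactly on $(t_p-\omega,t_p)$, with equality only at the endpoints. Hence $u_{p-1}\to\Lambda_{p-1}$ implies $E_p\to0$. By induction, $u_p\to\Lambda_p$ uniformly on $[0,2]$, in probability, for every $p$.

At each $t\in[0,2]$, some $\Lambda_p(t)$ is at least $3\omega/4$. So the path avoids $[-1,1]^d$ with probability tending to one. On the other hand, $V\ge\sum a_p|x_p|$, with equality on this cube for large $K$. Thus $\pi([-1,1]^d)\to1$, which proves the claim on total variation.

Next, let $t$ be a recording time outside $[t_p-\omega,t_p+\omega]$. With probability tending to one, $\chi_p=\chi_{p+1}=0$ on a fixed short interval ending at $t$. There $a_pX^p$ follows $dy=-\operatorname{sgn}(y)\,ds+\sqrt2\,dB_s$ for a duration of order $a_p^2$, from a point of size $o_{\mathbb P}(a_p^2)$. It hits zero in time $o_{\mathbb P}(a_p^2)$ and then relaxes to the standard Laplace law. By the Markov property, the values of $a_pX^p$ at these recording times converge jointly in total variation to independent Laplace variables.

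The other draws make up at most a fraction $2\omega+1/n$ of each half-chain. Choose $n$ large and then $K$ large. By the Glivenko–Cantelli theorem, with probability at least $1-\alpha$ we have $\|F_i-F_k\|_\infty\le5\omega\le1/16$ for all $i,k$ and all coordinates. Lemma 1 gives $\hat s_p\le80\omega$. ∎

**Proof of Proposition 2.** Write $X=Z+W\mathbf u$, where $Z$ is a stationary Langevin diffusion on $\mathbf u^\perp$ with relaxation time $d^{-1/2}$. We have $\sup_{t\le2}|W_t|=O_{\mathbb P}(\sqrt{\log d})$.

Apply Proposition 1 and a union bound to the $Z^p$ and to $\sqrt d\,|Z|^2/2$. All their empirical distribution functions are within squared $h$-distance $O_{\mathbb P}(\log d/\sqrt d)$ of the true ones.

The variable $X^p$ differs from $Z^p$ by $O_{\mathbb P}(d^{-1/4}\sqrt{\log d})$ standard deviations, uniformly in $p$ and $t$. Its empirical distribution function lies between the two corresponding shifts of that of $Z^p$. The square roots of the normal distribution and survival functions are Lipschitz, so the same bound on $h^2$ holds for $X^p$.

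Finally, $V(X)$ differs by $O_{\mathbb P}(1)$ from $\sqrt d\,|Z|^2/2\sim\chi^2_{d-1}/2$, whose density is $O(d^{-1/2})$. Since $h(F,G)^2\le\|F-G\|_\infty$, this shift contributes $O_{\mathbb P}(d^{-1/4})$ to $h$. Lemma 1 concludes the proof. ∎

## Appendix B. Proofs

### B.1 Properties of the distance $h$

**Proof of Lemma 1.** Let $b=\min(\bar F,1-\bar F)$ and recall that $\hat W+\hat B=\bar F(1-\bar F)\in[b/2,b]$. We have

$$(\sqrt{F_i}-\sqrt{F_k})^2\le2\sum_l\big(\sqrt{F_l}-\sqrt{\bar F}\big)^2\le\frac{4m\hat B}{\bar F}\le\frac{4m\hat B}{\hat W}.$$

Conversely, $|\sqrt{F_l}-\sqrt{\bar F}|\le h_*$ gives $\hat B\le4h_*^2\bar F$. Both arguments also apply to the survival functions. Hence $\hat B\le4h_*^2b$, and $\hat W\ge b/4$ when $h_*\le1/4$. ∎

**Proof of Proposition 1.** The recorded chain is reversible, with spectral gap $1-e^{-1/(nt_{\rm rel})}\ge n_{\rm eff}/n$. Bernstein's inequality (Paulin, 2015, Theorem 3.3) gives, at each $x$,

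$$\mathbb P\big(|\hat F-F|\ge y\big)\le2\exp\Big(-\frac{n_{\rm eff}\,y^2}{4F(1-F)+10y}\Big).$$

Let $u^2=\log((2+n_{\rm eff})/\alpha)/n_{\rm eff}$. With probability at least $1-\alpha$, the bound $|\hat F-F|\le C(u\sqrt{F(1-F)}+u^2)$ holds at all quantiles of order $i/\lceil n_{\rm eff}\rceil$. At these points, both differences of square roots are at most $Cu$. Monotonicity extends this to all $x$, at the cost of $n_{\rm eff}^{-1/2}$. ∎

**Lemma B.1.** *Let $\nu,\nu'$ be laws on $\mathbb R$ with $h(\nu,\nu')\le k\le1$. For any $z$, put $m_q=(\int|u-z|^q\,d(\nu+\nu'))^{1/q}$. The means of $\nu$ and $\nu'$ differ by at most $Ck\min\{m_4,\ m_2\sqrt{\log(e/k)}\}$.*

**Proof.** Let $\Gamma(s)=(\nu+\nu')(|u-z|>s)$. The difference is at most $2\int_0^\infty\min(\Gamma,k\sqrt{2\Gamma})\,ds$. The first bound follows from $\Gamma\le\min(2,m_4^4/s^4)$. For the second, split the integral at $m_2$ and $m_2/k$. The outer parts are at most $Ckm_2$. For the middle part, use Cauchy–Schwarz and $\int2s\Gamma\,ds=m_2^2$. ∎

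### B.2 Reduction and standard facts

In Theorems 1 and 3 we may assume that $V$ is smooth, with bounded derivatives of order at least two. Indeed, mollified Moreau envelopes give such convex potentials $V_k$, with $\pi_k\to\pi$ in total variation and $\nabla V_k\to\nabla V$ almost everywhere and locally boundedly. With common noise and a common starting point, convexity gives

$$|X^k_t-X_t|\le\int_0^t|\nabla V_k-\nabla V|(X_s)\,ds\to0 .$$

The draws have no ties almost surely, so their ranks eventually agree. Stationary starting points can be coupled to agree with probability tending to one. Finally, $t_{\rm rel}$ and total variation distances are lower semicontinuous under this limit.

Let $P_t$ be the semigroup and $\mathcal L=\Delta-\nabla V\cdot\nabla$ its generator. Let $\mu_t=f_t\pi$ be the law of $X_t$. Put $I(f\pi)=\int|\nabla f|^2/f\,d\pi$, $I_t=I(\mu_t)$ and $v_t=-\nabla\log f_t(X_t)$, so that $\mathbb E|v_t|^2=I_t$. The variance of a vector is the trace of its covariance. We use the following facts; see Bakry et al. (2014) for (F1) and (F2).

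**(F1)** The Jacobian $J_{s,t}=\partial X_t/\partial X_s$ has norm at most one, and $|\nabla P_tg|\le P_t|\nabla g|$. For a fixed starting point, Gaussian concentration follows. If $G$ is a functional of $(X_t)_{t\le2}$ that is 1-Lipschitz for the supremum norm, then $\mathrm{Var}\,G\le4$ and $\mathbb P(|G-\mathbb EG|>u)\le2e^{-u^2/8}$.

**(F2)** We have $\mathbb E\,\mathrm{Var}(g(X_t)\mid X_s)=2\int_s^t\mathbb E|\nabla P_{t-y}g(X_y)|^2dy$, and the integrand is nondecreasing by (F1). Hence, for a fixed starting point,

$$\mathbb E|X_t-X_s|^2\ge\frac{t-s}t\,\mathrm{Var}\,X_t .$$

In stationarity, the spectral theorem gives $\mathbb E|g(X_t)-g(X_0)|^2\le2t\int|\nabla g|^2d\pi$. It also bounds the variance of the average of $g$ over a half-chain by $(2t_{\rm rel}+1/n)\mathrm{Var}_\pi\,g$.

**(F3)** (Ambrosio et al., 2008, Chapter 11.) The function $I_t$ is nonincreasing. For $0<s<t$ and any law $\nu$ with finite second moment, writing $\mathrm{KL}$ for entropy relative to $\pi$,

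$$W_2(\mu_s,\mu_t)\le\int_s^t\sqrt{I_y}\,dy,\qquad \mathrm{KL}(\mu_s)-\mathrm{KL}(\mu_t)=\int_s^tI_y\,dy,$$

$$W_2^2(\mu_t,\nu)-W_2^2(\mu_s,\nu)\le2(t-s)\big(\mathrm{KL}(\nu)-\mathrm{KL}(\mu_t)\big).$$

**(F4)** On $[1,2]$, the time-reversed process is a diffusion with drift $-\nabla V-2v$, driven by a Brownian motion $\bar B$ (Haussmann and Pardoux, 1986). Subtracting the two Itô formulas, as in Lyons and Zheng (1988), gives

$$g(X_t)-g(X_s)=\tfrac12(M_{s,t}-\bar M_{s,t})+\int_s^t\langle\nabla g(X_y),v_y\rangle\,dy .$$

Here $M_{s,t}=\sqrt2\int_s^t\nabla g(X_y)\cdot dB_y$, and $\bar M_{s,t}$ is the analogous Itô integral against $\bar B$, run from $t$ down to $s$. By mollification, this holds for locally Lipschitz $g$ whose gradient grows at most linearly.

**(F5)** (Wang, 1997.) $(P_tg(x))^2\le P_t(g^2)(y)\,e^{|x-y|^2/(2t)}$.

**(F6)** (Borell, 1974.) If $\pi(|x-z|\le r)\ge1/2$, then $\int|x-z|^2d\pi\le Cr^2$. The $L^8(\pi)$ norm of a centred linear function is at most $C$ times its $L^2(\pi)$ norm.

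Write $\mathrm{av}_1$ and $\mathrm{av}_2$ for averages over the recording times in $(0,1]$ and $(1,2]$. Let $X'$ agree with $X$ up to time 1 and use independent noise afterwards. Put

$$Y=\mathrm{av}_2X_t,\qquad Y'=\mathrm{av}_2X'_t .$$

### B.3 A small-ball estimate for ergodic averages

This subsection proves the following result.

**Proposition B.1.** *Let $D^2\ge\max(1,I_1,1/t_{\rm rel})$. If $\mathbb P(|Y-Y'|\le r)\ge\beta>0$, then*

$$D^{-2}\le C\beta^{-C}(r+1/n).$$

In the next three lemmas, $X_0\sim\mu=f\pi$, where $f$ is smooth and positive, and $D^2\ge\max(I(\mu),1/t_{\rm rel})$.

**Lemma B.2.** *There is a 1-Lipschitz function $g$, with $|\nabla g|=1$ almost everywhere, such that for every bounded Lipschitz $\varphi$,*

$$\Big|\int\langle\nabla g,\nabla\varphi\rangle\,d\mu\Big|\le CD\|\varphi\|_\infty .$$

**Proof.** Let $\mathrm{Per}(E)$ be the infimum of $\liminf\int|\nabla\varphi_k|d\pi$ over locally Lipschitz $\varphi_k\to\mathbb I_E$ in $L^1(\pi)$.

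The isoperimetric profile of $\pi$ is concave and symmetric, so the Cheeger constant is twice its value at $1/2$. The Cheeger constant is also at most $2t_{\rm rel}^{-1/2}$ (Milman, 2009, Theorems 1.1 and 1.8). Hence some $E_0$ has $\pi(E_0)=1/2$ and $\mathrm{Per}(E_0)\le2D$.

Since $\int|\nabla f|d\pi\le D$, the coarea formula gives $y\in[4,8]$ with $\mathrm{Per}\{f\le y\}\le D/4$. The set $E=E_0\cap\{f\le y\}$ satisfies

$$\tfrac14\le\pi(E)\le\tfrac12,\qquad\mathrm{Per}(E)\le\tfrac94D,\qquad f\le8\ \text{ on }E.$$

Apply the localisation theorem of Klartag (2017, Theorems 1.4 and 1.5, Lemma 2.4) to the nowhere vanishing function $\mathbb I_E-\pi(E)$. It gives a 1-Lipschitz $g$ and a disintegration $\pi=\int\pi_\ell\,q(d\ell)$ into log-concave probability measures on disjoint open intervals $\ell$ of lines. Moreover, $\pi_\ell(E)=\pi(E)$, and $\nabla g$ is the unit tangent on $\ell$. For $d=1$, simply take $g(x)=x$.

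Let $w$ be the density of $\pi_\ell$, let $Q$ be its distribution function, and let $b=b_\ell=\sup w$. Primes denote derivatives along $\ell$. Log-concavity means that $w\circ Q^{-1}$ is concave. Therefore $\pi_\ell(w\ge b/2)\ge1/2$ and $w\ge b\min(Q,1-Q)$. The latter gives

$$b\,\inf_{a\in\mathbb R}\int|\varphi-a|\,w\le\int|\varphi'|\,w.\tag{1}$$

Apply (1) to approximations of $\mathbb I_E$. Along a subsequence, they converge in $L^1(\pi_\ell)$ for almost every $\ell$. Fatou's lemma gives $\int b_\ell\,q(d\ell)\le9D$. Applying (1) to $f$, and using $\pi_\ell(f\le8)\ge1/4$, gives

$$b\int fw\le8b+5\int|f'|w .$$

Let $t_0$ be a mode of $w$, possibly an endpoint of $\ell$. Integrating $f'$ on the interval $\{w\ge b/2\}$ yields $bf(t_0)\le2b\int fw+2\int|f'|w$.

Extend $w$ by zero. The sum of the values of $f$ at the two endpoints of $\{w>s\}$ is at most $2f(t_0)+\int_{\{w>s\}}|f'|$. Integrating over $s\in(0,b)$ gives $\int f\,|dw|\le2bf(t_0)+\int|f'|w$.

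The total variation of $fw$ is therefore at most $C(b+\int|f'|w)$. Thus

$$\Big|\int\varphi'fw\Big|\le C\|\varphi\|_\infty\Big(b+\int|f'|w\Big),$$

and it remains to integrate over $\ell$. ∎

**Lemma B.3.** *Let $e=\nabla g(X_0)$ and $\tau D^2\le1$. For $0\le s\le t\le\tau$,*

$$\|J_{s,t}e-e\|_2\le C(\tau D^2)^{1/12}.$$

**Proof.** Put $\vartheta=(\tau D^2)^{1/3}$ and $u=\tau/\vartheta$, so that $D\sqrt u=\tau/u=\vartheta\le1$. Let

$$G=\int_0^\infty\exp(-y)\,P_{uy}g\,dy.$$

Then $|\nabla G|\le1$ and $\mathcal LG=(G-g)/u$, which is $2/u$-Lipschitz. Consequently $G\in W^{3,2}_{\rm loc}$, and (F1) gives

$$|\nabla P_tG-\nabla G|\le2\vartheta\qquad(t\le\tau).\tag{2}$$

The integrations by parts below are justified by cutoffs whose gradients tend uniformly to zero.

First, let $\phi=g-G$, and let $\varphi$ be its truncation to $[-\sqrt u,\sqrt u]$. Test $\phi=-u\mathcal LG$ against $\varphi f$, as is usual for elliptic equations with integrable data. By Lemma B.2,

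$$\frac1u\int\phi\varphi\,d\mu+\int_{|\phi|<\sqrt u}|\nabla\phi|^2d\mu\le\int\langle\nabla g,\nabla\varphi\rangle d\mu+\sqrt u\int|\nabla f|d\pi\le C\vartheta .$$

The first term dominates $\mu(|\phi|\ge\sqrt u)$, and $|\nabla\phi|\le2$. Hence $\int|\nabla G-\nabla g|^2d\mu\le C\vartheta$.

Second, Bochner's formula gives $\frac12\mathcal L|\nabla G|^2\ge\|\nabla^2G\|_{\rm HS}^2-2/u$. Integrating against $\mu$ shows that $A=\int\|\nabla^2G\|^2_{\rm HS}\,d\mu$ satisfies $A\le2/u+D\sqrt A$. So $A\le C/u$. Now write

$$\sqrt{f(X_0)}\,[\nabla G(X)]_0^t=[(\sqrt f\,\nabla G)(X)]_0^t-\nabla G(X_t)\,[\sqrt f(X)]_0^t .$$

Take $L^2$ norms for the stationary process and use (F2). For $X_0\sim\mu$ and $t\le\tau$, this gives

$$\mathbb E|\nabla G(X_t)-\nabla G(X_0)|^2\le C\tau(A+D^2)\le C\vartheta .$$

Together, the two estimates show that $\|\nabla G(X_t)-e\|_2\le C\sqrt\vartheta$ for all $t\le\tau$.

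Finally, $\mathbb E[J_{s,t}^\top\nabla G(X_t)\mid\mathcal F_s]=\nabla P_{t-s}G(X_s)$. Take the scalar product with $e$ and use (2). We obtain $\mathbb E\langle J_{s,t}e,e\rangle\ge1-C\sqrt\vartheta$. Since $|J_{s,t}e|\le1$, it follows that $\mathbb E|J_{s,t}e-e|^2\le C\sqrt\vartheta$. ∎

**Lemma B.4.** *Let $\gamma\in(0,1)$. Suppose that $n\tau\ge2$ is an integer and that $\tau D^2\le\gamma^{24}$. Put $Z=\frac1n\sum_{i=1}^{2n\tau}X_{i/n}$. For every measurable function $y$,*

$$\mathbb P\big(|Z-y(X_0,X_{2\tau})|\le\gamma\tau^{3/2}\big)\le C\gamma .$$

**Proof.** Let $\eta(t)=\min(t,\tau-t)/\sqrt\tau$ on $[0,\tau]$, and let $\xi=\int_0^\tau\dot\eta\,\langle e,dB\rangle$. This is a standard normal variable, independent of

$$\mathcal G=\sigma\big(X_0,\ B_t-\xi\eta(t)e:\ t\le\tau\big).$$

Given $\mathcal G$, we have $\partial_\xi X_t=\sqrt2\int_0^t\dot\eta(s)J_{s,t}e\,ds$. Put $\bar X_t=\mathbb E[X_t\mid\mathcal G]$. Lemma B.3 and the Gaussian Poincaré inequality in $\xi$ give

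$$\big\|X_t-\bar X_t-\sqrt2\,\eta(t)\xi e\big\|_2\le C\gamma^2\sqrt\tau\qquad(t\le\tau).\tag{3}$$

In particular, $\Delta=|X_\tau-\bar X_\tau|$ satisfies $\|\Delta\|_2\le C\gamma^2\sqrt\tau$.

On $[\tau,2\tau]$, use the coupling of Arnaudon et al. (2006), conditionally on $\mathcal G$ and $\xi$. Start a process from $\bar X_\tau$ with the same noise as $X$, and add a drift of size $\Delta/\tau$ towards $X$ until they meet. By convexity, it stays within $\Delta$ of $X$ and meets it by time $2\tau$. By Girsanov's theorem and Pinsker's inequality, its law is within $\Delta/\sqrt\tau$ of that of the diffusion started from $\bar X_\tau$.

We can thus construct a diffusion $\tilde X$ from $\bar X_\tau$ which, outside an event of probability $C\gamma^2$, stays within $\Delta$ of $X$ and ends at $X_{2\tau}$. Its conditional law depends only on $\bar X_\tau$. Hence $\xi$ is independent of $(\mathcal G,\tilde X)$.

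Outside the exceptional event, (3) gives

$$Z-y(X_0,X_{2\tau})=b\,\xi e+A+A'.$$

Here $b=\frac{\sqrt2}n\sum_{i\le n\tau}\eta(i/n)\ge c\tau^{3/2}$, the vector $A$ is $(\mathcal G,\tilde X)$-measurable, and $\|A'\|_2\le C\gamma^2\tau^{3/2}$. Markov's inequality gives $\mathbb P(|A'|>\gamma\tau^{3/2})\le C\gamma$. Since $\xi$ has a bounded density, $\mathbb P(|b\xi e+A|\le2\gamma\tau^{3/2})\le C\gamma$. ∎

**Proof of Proposition B.1.** Let $\gamma=c\beta$ and $\tau=\lfloor n\gamma^{24}D^{-2}\rfloor/n$. If $n\tau<2$, the conclusion already holds. Otherwise, place $K=\lfloor1/(2\tau)\rfloor$ consecutive blocks of length $2\tau$ in $[1,2]$, starting at time 1. Let $Z_1,\dots,Z_K$ be their contributions to $Y$. Lemma B.4 applies to each block, because $I_t\le I_1$.

Let $\zeta\sim\mathcal N(0,\mathrm{Id})$ be independent of everything else. Condition on $\zeta$, on $X'$, on the block endpoints and on the path after the last block. The variables $\langle\zeta,Z_k\rangle$ are then independent. Let $Q_k$ be the largest conditional probability that $\langle\zeta,Z_k\rangle$ lies in an interval of length $\lambda=\gamma^2\tau^{3/2}$.

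A conditionally independent copy $Z_k^*$ of $Z_k$ can be realised as a function of the block endpoints and an independent uniform variable. Lemma B.4 therefore gives

$$\mathbb EQ_k^2\le\mathbb P\big(|\langle\zeta,Z_k-Z_k^*\rangle|\le\lambda\big)\le C\gamma+\gamma .$$

By Markov's inequality, $\sum_k(1-Q_k)\ge K/2$ outside an event of probability $C\gamma$.

The Kolmogorov–Rogozin inequality (Rogozin, 1961) bounds the probability that the sum lies in a given interval of length $L\ge\lambda$ by $C(L/\lambda)(\sum_k(1-Q_k))^{-1/2}$. Consequently,

$$\frac\beta2\le\mathbb P\big(|\langle\zeta,Y-Y'\rangle|\le r\big)\le C\gamma+C\sqrt\tau+\frac{Cr}{\gamma^2\tau}.$$

Since $\sqrt\tau\le\gamma$, a small enough $c$ gives $\tau\le C\beta^{-3}r$. Finally, $D^{-2}\le2\tau\gamma^{-24}$. ∎

### B.4 Proofs for arbitrary starting points

**Proof of Theorem 1.** Consider one chain, and drop the index $j$. Let $h_p$ be the $h$-distance between the empirical laws of coordinate $p$ in its two halves, and put $H=\sum_ph_p^2$. Lemma 1 gives $H\le4m\hat S$. By independence of the chains, it suffices to prove that

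$$\mathbb P(H\le\varepsilon)\ge\alpha>0\quad\Longrightarrow\quad\kappa\le C\alpha^{-C}\varepsilon.\tag{4}$$

Write $a\lesssim b$ for $a\le C\alpha^{-C}b$. Since $\kappa\le1$, we may assume $\varepsilon\le c\alpha^C$ for any universal constants. We refer to this as "$\varepsilon$ small". The largest draw of a coordinate belongs to only one half, so $h_p^2\ge1/n$. In particular, $d/n\le\varepsilon$.

Define

$$z=\mathbb EX_2,\quad\sigma^2=\mathrm{Var}\,X_2,\quad r(t)=W_2(\mu_t,\mu_2),\quad r_0=r(1/2),\quad\rho=r_0+\sigma+1 .$$

Apply (F3) with $\nu=\mu_2$. It shows that $r$ is nonincreasing on $(0,2]$, and that $I_1/4\le\mathrm{KL}(\mu_{3/4})-\mathrm{KL}(\mu_2)\le2r_0^2$. Hence

$$I_t\le8r_0^2,\qquad r(t)\le3r_0(2-t)\qquad(1\le t\le2).\tag{5}$$

The triangle inequality gives $\big|\|X_t-z\|_2-r(t)\big|\le\sigma$. By (F1),

$$\big\||X_t-z|-r(t)\big\|_2\le\sigma+4\quad(0<t\le2),\qquad\|X_t-z\|_4\le C\rho\quad(\tfrac12\le t\le2).\tag{6}$$

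*Step 1: $\rho\lesssim\sigma+1$.*

Let $\gamma=\sqrt\varepsilon\le1/100$, and suppose that $H\le\varepsilon$. Applying the definition of $h_p$ to both tails gives, for all $u\ge0$,

$$\mathrm{av}_1\mathbb I\{|X_t^p-z_p|>u\}\le(1+\gamma)\,\mathrm{av}_2\mathbb I\{|X_t^p-z_p|>u\}+4h_p^2/\gamma .$$

For each $p$, delete from the first half the $\lceil4nh_p^2/\gamma\rceil\le5nh_p^2/\gamma$ times at which $|X^p_t-z_p|$ is largest. This removes the last term. The set $\mathbb T$ of times that are never deleted has at least $(1-5\gamma)n$ elements. Integrating against $2u\,du$ and summing over $p$ yields

$$\frac1n\sum_{t\in\mathbb T}|X_t-z|^2\le(1+\gamma)\,\mathrm{av}_2|X_t-z|^2 .$$

Put $b=(\mathrm{av}_2\,r^2)^{1/2}\le r_0$. By (6) and the inequalities of Markov and Minkowski, some outcome with $H\le\varepsilon$ satisfies

$$\Big(\frac1n\sum_{t\in\mathbb T}r(t)^2\Big)^{1/2}\le(1+\gamma)b+\frac{C(\sigma+1)}{\sqrt\alpha}.\tag{7}$$

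Pair the time $i/n$ with $2-(i-1)/n$. The function $\min(r,r_0)$ is at least as large at the first time as at the second. For $i\le\lceil n/8\rceil$, it equals $r_0$ at the first time and is at most $3r_0/8$ at the second, by (5). Therefore

$$\frac1n\sum_{t\in\mathbb T}r(t)^2\ge b^2+\frac{r_0^2}{10}-5\gamma r_0^2\ge\Big(b+\frac{r_0}{50}\Big)^2 .$$

With (7), this gives $r_0/100\le C(\sigma+1)/\sqrt\alpha$, which completes Step 1.

From now on, let $\nu_p,\nu_p'$ be the empirical laws of $X^p-z_p$ and $X'^p-z_p$ over the second half. Put $k_p=h(\nu_p,\nu_p')$. By conditional independence and Jensen's inequality, both $X$ and $X'$ satisfy $H\le\varepsilon$ with probability at least $\alpha^2$. The triangle inequality then gives

$$\mathbb P(\mathcal E)\ge\alpha^2,\qquad\text{where }\ \mathcal E=\Big\{\sum_pk_p^2\le4\varepsilon\Big\}.\tag{8}$$

*Step 2: $\rho\lesssim1$.*

By Step 1, we may assume that $\sigma\ge1$ and $\rho\lesssim\sigma$. We correlate the empirical averages with the driving noise. The idea that entropy production controls the error in such a fluctuation–dissipation relation goes back to Cugliandolo et al. (1997).

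Define $\Phi:\mathbb R\to\ell_2$ by its components

$$\Phi_{i,\pm}(u)=\int_{2^i}^{2^{i+1}}\mathbb I\{\pm u>s\}\,ds,\qquad i\in\mathbb Z .$$

Then $\Phi(0)=0$, $|\Phi'|=1$ almost everywhere, and

$$|u-u'|/8\le|\Phi(u)-\Phi(u')|\le|u-u'|.\tag{9}$$

For the lower bound, at least half of the interval between $u$ and $u'$ lies on one side of zero. The outer half of that part is covered by two dyadic intervals.

Let $U_t^p=\Phi(X^p_t-z_p)$ and $U_t=(U_t^p)_p$, and define $U'$ in the same way from $X'$. Let $M^p,\bar M^p$ be the integrals of (F4) for $U^p$, and put $b_t^p=\Phi'(X_t^p-z_p)v_t^p$. Choose

$$\tau=c_1\alpha^2\sigma^2/\rho^2,\qquad a=2-\tau,$$

with $c_1$ a small universal constant. Since $1/\tau\lesssim1$ and $\varepsilon$ is small, we have $1/n\le\varepsilon\le\tau^8$. Set

$$N_p=\int_a^2M^p_{s,2}\,ds,\qquad Z_{p,t}=\langle U_t^p,N_p\rangle,\qquad Z=\sum_p\big\langle\mathrm{av}_2(U_t^p-U_t'^p),N_p\big\rangle .$$

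Note that $\mathbb E[|N_p|^2\mid\mathcal F_a,X']\le2$. We bound $Z$ from below and from above.

*Lower bound.* Apply (F4) to $U^p$ and to $|U^p|^2$. For $1\le s<t\le2$, this gives

$$\begin{aligned}\langle U_t^p,M^p_{s,2}\rangle={}&|U_t^p-U_s^p|^2-2\int_s^t\langle U_t^p-U_y^p,b_y^p\rangle\,dy\\&+\langle U_t^p,M_{t,2}^p\rangle+\int_s^t\langle U_y^p,dM_y^p\rangle+\int_s^t\langle U_t^p-U_y^p,d\bar M_y^p\rangle .\end{aligned}$$

Each of the last three terms is a forward or backward Itô integral, and terms of the same type are orthogonal for different $p$. For $s\ge t$, the left side is itself a forward Itô integral. Integrating over $s\in[a,2]$, we get $Z_{p,t}=A_{p,t}+\xi_{p,t}$, where

$$A_{p,t}=\mathbb I\{t>a\}\int_a^t\Big(|U_t^p-U_s^p|^2-2(s-a)\langle U_t^p-U_s^p,b_s^p\rangle\Big)ds,$$

and where, by (6),

$$\sum_p\mathbb E\xi_{p,t}^2+\mathbb E\Big(\sum_p\xi_{p,t}\Big)^2\le C\rho^2.\tag{10}$$

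Conditionally on $X'$, the sum $\sum_p\langle\mathrm{av}_2U_t'^p,N_p\rangle$ is also an Itô integral. Its $L^2$ norm is at most $C\rho$. Put

$$\mathcal M=\mathrm{av}_2\Big[\mathbb I\{t>a\}\int_a^t|U_t-U_s|^2ds\Big].$$

At most a fraction $2\tau$ of the recording times of the second half exceed $a$. Using $2\tau xy\le x^2/2+2\tau^2y^2$, we obtain

$$Z\ge\tfrac12\mathcal M-4\tau^3\int_a^2|v_s|^2ds-\Xi_1,\qquad\mathbb E|\Xi_1|\le C\rho.\tag{11}$$

*Upper bound.* Fix $p$ and omit it from the notation. Let $w^2=\int u^2d\nu'$ and $\psi(u)=\langle\Phi(u),N\rangle$. The contribution of $p$ to $Z$ is $\int\psi\,d(\nu-\nu')$. Define

$$L_\pm=\inf\{s\ge0:\nu'(\pm u>s)\le k^2\},$$

so that $L_\pm\le w/k$. Let $\tilde u$ be the projection of $u$ onto $[-L_-,L_+]$.

For $0\le s<L_\pm$, we have $|(\nu-\nu')(\pm u>s)|\le3k\sqrt{\nu'(\pm u>s)}$. Hence

$$\Big|\int\Phi(\tilde u)\,d(\nu-\nu')\Big|^2\le9k^2\sum_i4^i\nu'(|u|>2^i)\le12k^2w^2 .$$

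The set $\{u\ne\tilde u\}$ has mass at most $2k^2$ under $\nu'$ and at most $8k^2$ under $\nu$. Moreover, $|\psi(\tilde u)|\le|N|w/k$ and $|\psi(u)|\le|N||u|$. Cauchy–Schwarz therefore gives

$$\Big|\int\psi\,d(\nu-\nu')\Big|\le Ck\Big(w|N|+\Big(\int\psi^2d\nu\Big)^{1/2}\Big).$$

Summing over $p$, we find that on $\mathcal E$,

$$|Z|\le C\sqrt\varepsilon\;\Xi_2,\qquad\Xi_2=\Big(\sum_pw_p^2|N_p|^2\Big)^{1/2}+\Big(\mathrm{av}_2\sum_pZ_{p,t}^2\Big)^{1/2}.\tag{12}$$

The $w_p$ depend only on $X'$, so the first term of $\Xi_2$ has expectation at most $C\rho$. For the second, note that

$$\sum_p|A_{p,t}|\le\int_a^2\big(2|X_t-X_s|^2+|v_s|^2\big)ds .$$

Together with (5), (6) and (10), this yields $\mathbb E\,\Xi_2\le C\rho^2$.

*Comparison.* By (F1), $\mathrm{Var}\sqrt{\mathcal M}\le16$. By (8) and Markov's inequality, some outcome in $\mathcal E$ has the following two properties. The variables $|\Xi_1|$, $\Xi_2$ and $\int_a^2|v_s|^2ds$ are at most $C\alpha^{-2}$ times their means, and $\mathbb E\mathcal M\le2\mathcal M+C\alpha^{-2}$. Then (11) and (12) give

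$$\mathbb E\mathcal M\le C\alpha^{-2}(\tau^4\rho^2+\rho).$$

On the other hand, $(\mathrm{Var}\,X_t)^{1/2}\ge\sigma-r(t)\ge\sigma/2$ on $[a,2]$, by (5). So (F2) and (9) give $\mathbb E\mathcal M\ge c\tau^3\sigma^2$. For small $c_1$, the term in $\tau^4\rho^2$ is absorbed. We are left with $\tau^3\sigma^2\lesssim\rho\lesssim\sigma$. Hence $\sigma\lesssim1$, which completes Step 2.

*Step 3: convergence.*

Let $D^2=8\rho^2+1/t_{\rm rel}$. For any centre $\bar z$, put $q_p^4=\mathrm{av}_2(X_t^p-\bar z_p)^4$, and define $q_p'$ likewise. Lemma B.1 shows that on $\mathcal E$,

$$|Y-Y'|\le C\sqrt\varepsilon\,\max_p(q_p+q_p').\tag{13}$$

Take $\bar z=z$. Then $\mathbb E\max_pq_p^4\le C\rho^4$ by (6), so $|Y-Y'|\lesssim\sqrt\varepsilon$ with probability at least $\alpha^2/2$. Proposition B.1 gives $D^{-2}\lesssim\sqrt\varepsilon$. Since $\rho\lesssim1$ and $\varepsilon$ is small, it follows that $t_{\rm rel}\lesssim\sqrt\varepsilon$. We may thus assume $t_{\rm rel}\rho^2\le10^{-3}$, and in particular $D^2\le2/t_{\rm rel}$.

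The Poincaré inequality gives

$$\|\mu_2-\pi\|_{\rm TV}^2\le\mathrm{Var}_\pi\sqrt{f_2}\le t_{\rm rel}I_2/4\le1/16 .$$

Hence $\pi(|x-z|\le2\rho)\ge1/2$. Apply (F5) at time $1/4$ to $P_{1/4}(\mathbb I_A-\pi(A))$, and integrate over $y$ in this ball. For every $x$ and every Borel set $A$,

$$|P_{1/2}\mathbb I_A(x)-\pi(A)|\le\exp\Big((|x-z|+2\rho)^2-\frac1{4t_{\rm rel}}\Big).$$

Let $u=1/(4\sqrt{t_{\rm rel}})$, so that $3\rho\le u/2$. By (F1), $|X_{1/2}-z|\le\rho+u$ outside an event of probability $2e^{-u^2/8}$. Consequently,

$$\delta=\|\mu_1-\pi\|_{\rm TV}\le2e^{-1/(128t_{\rm rel})}+e^{-7/(64t_{\rm rel})}\le e^{-c/t_{\rm rel}}.\tag{14}$$

*Step 4: the linear bound.*

By (14), the law of $(X,X')$ on $[1,2]$ is within $\alpha^2/4$ of its law for a stationary start. Take $\bar z$ to be the mean of $\pi$, and let $\varsigma_p^2=\mathrm{Var}_\pi\,x_p\le t_{\rm rel}$. By (F6), $\sum_p\varsigma_p^2\le C\rho^2$.

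In stationarity, (F2) and (F6) give $\mathbb Eq_p^4\le Ct_{\rm rel}^2$ and

$$\sum_p\mathrm{Var}(q_p^4)\le C\sum_p\varsigma_p^8\Big(t_{\rm rel}+\frac1n\Big)\le Ct_{\rm rel}^4\Big(\rho^2+\frac dn\Big)\lesssim t_{\rm rel}^4 .$$

By Chebyshev's inequality, $\max_p(q_p+q_p')\lesssim\sqrt{t_{\rm rel}}$ outside an event of stationary probability $\alpha^2/4$. So (13) gives $|Y-Y'|\lesssim\sqrt{\varepsilon t_{\rm rel}}$ with probability at least $\alpha^2/2$. A second use of Proposition B.1 yields

$$t_{\rm rel}\lesssim\sqrt{\varepsilon\,t_{\rm rel}}+\varepsilon .$$

Hence $t_{\rm rel}\lesssim\varepsilon$. Together with (14), this proves (4). ∎

**Proof of Corollary 1.** Theorem 1 gives $\mathbb P(\hat\kappa<\max_j\kappa_j)\le\alpha$, which proves (i) and (ii). Statement (iii) follows from (F2), since $1/n\le4m\hat S\le\hat\kappa$ when $C\ge4$. ∎

### B.5 Proof in the stationary case

**Proof of Theorem 3.** As above, it suffices to treat one chain. Suppose that $\mathbb P(\max_ph_p^2\le\varepsilon)\ge\alpha>0$, and put $\eta=\sqrt d\,\varepsilon\log(e/\varepsilon)$. We show that $\kappa\lesssim\sqrt\eta$. We may assume $\eta\le1/4$, and we have $1/n\le\varepsilon$.

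Let $\Delta_t=X_t-X_1$ and $Q=\mathrm{av}_2|\Delta_t|^2$, and define $Q'$ from $X'$. As in (8), $\max_pk_p^2\le4\varepsilon$ with probability at least $\alpha^2$. On this event, Lemma B.1 gives

$$|Y-Y'|^2\le C\varepsilon\log(e/\varepsilon)\,(Q+Q').\tag{15}$$

Here $v=0$, so (F4) reads $\bar M_{1,t}=M_{1,t}-2\Delta_t$, where $M_{s,t}=\sqrt2(B_t-B_s)$. Expanding $|\bar M_{1,t}|^2$ gives

$$\langle\Delta_t,M_{1,2}\rangle=|\Delta_t|^2+\tfrac14\big(|M_{1,t}|^2-|\bar M_{1,t}|^2\big)+\langle\Delta_t,M_{t,2}\rangle .$$

Both $|M_{1,t}|^2$ and $|\bar M_{1,t}|^2$ have law $2(t-1)\chi_d^2$, and $\mathbb E|\Delta_t|^2\le2d$. The last two terms therefore have $L^2$ norm at most $C\sqrt d$. By independence, so does $\langle Y'-X_1,M_{1,2}\rangle$. Averaging over $t$, we obtain

$$Q\le|Y-Y'|\,|M_{1,2}|+\xi,\qquad\|\xi\|_2\le C\sqrt d,$$

and the symmetric bound for $Q'$.

By Markov's inequality and (15), $|Y-Y'|^2\lesssim\eta\,(1+|Y-Y'|)$ with probability at least $\alpha^2/2$. On this event, $|Y-Y'|\lesssim\sqrt\eta$. Proposition B.1 with $D^{-2}=\kappa$ gives $\kappa\lesssim\sqrt\eta$. ∎
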